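# Staircase Mean Fields for Probabilistic Image Segmentation: Recovering the Posterior from the Flat Zones of a Rudin–Osher–Fatemi Solution

Claude

*Autonomous unpublished manuscript*

**Abstract.** Bayesian segmentation with a boundary length prior describes label uncertainty by a posterior distribution that is hard to compute. The Active Mean Fields (AMF) method approximates it by applying a sigmoid to one Rudin–Osher–Fatemi (ROF) solution. We show that the same ROF solution asymptotically determines the true joint posterior once its staircasing is taken into account. Each flat zone acts as one independent binary variable, whose log-odds is its ROF value multiplied by its number of pixels. If the log-likelihood ratios carry Gaussian noise of standard deviation $s$, the expected Hamming transport error of this Staircase Mean Field (SMF), integrated over the area penalty, is at most $52m/s$ on any graph with $m$ edges. The bound holds for every underlying image and every strength of the prior, and its order is optimal. We also prove a bound at a fixed area penalty. The results give the leading-order error of AMF and a low-temperature entropy law for the random field Ising model in every dimension.

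## 1. Introduction

Under a boundary length prior, the maximum a posteriori (MAP) segmentation of an image is a minimum cut [12]. The uncertainty around it is much harder to obtain. Niethammer, Pohl, Janoos and Wells [22] proposed to denoise the log-likelihood ratios with the ROF model [25] and to read the result as a field of independent log-odds. Their AMF method is fast and has the correct mode. However, they report that its samples can be fragmented and that it captures second-order statistics poorly.

This paper determines how the true posterior is encoded in the ROF solution. The information that AMF leaves unused is the partition of the image into regions on which the solution is constant.

### 1.1. Motivations

Total variation (TV) denoising produces flat zones [23], which are usually regarded as an artifact. For segmentation they have a direct meaning. As an area penalty increases, the MAP segmentation loses one whole zone at a time. This suggests that the posterior also fluctuates by whole zones.

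For a fixed, generic image, this holds in the zero-temperature limit for elementary reasons. A useful statement must be uniform in the image size. A large image contains many nearly tied labelings, its zones can be arbitrarily large, and its posterior can undergo phase transitions. Our estimates allow all three.

### 1.2. Contributions

- We introduce the SMF approximation and prove that it is asymptotically exact for the joint law of the labels, with the optimal rate (Theorem 2.1). No decay of correlations is assumed. Theorem 2.2 treats a fixed area penalty.
- We prove that AMF is never overconfident when its predictions are pooled over pixels and area penalties (Theorem 3.3). This holds for every image.
- We compute leading-order errors. If there are $n$ pixels and $N$ zones, the integrated marginal error is $2\ln2\,(n-N)$ for AMF and $2\ln2\,N$ for the MAP labeling. No pixelwise product distribution removes the leading error (Corollary 4.1).
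- We obtain the entropy and the partition function from the zones (Corollary 4.2).

### 1.3. Background

Level sets of ROF solutions solve binary segmentation problems [3], including the Chan–Vese problem with fixed means [4]. Djolonga and Krause [6] found the counterpart of AMF for general submodular energies and showed that it minimizes a Rényi divergence of infinite order. Other fast measures of uncertainty use min-marginals [17] or MAP solutions of randomly perturbed data [24, 14, 26]. The guarantees in these works concern modes, probability ratios and partition functions. They do not show convergence to the posterior.

The posterior is a ferromagnetic Ising model with fields of both signs, a class for which approximate counting is #BIS-hard [11]. Liu and Yin [18] give a general sampler with running time $\exp(\tilde O(n^{1/3}))$. For random fields, polynomial-time samplers are known when the disorder is large compared with the couplings [15], or under spatial mixing hypotheses [7, 13]. These algorithms control the total variation distance. We control a weaker, per-pixel distance, by a closed formula that applies to all couplings.

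In physics, the flat zones are called equilibrium avalanches. The idea that low-temperature fluctuations come from two-level excitations related to avalanches belongs to droplet theory [1, 19, 20], and simulations relate thermal states to ground states [28]. Rigorous descriptions of the domain structure exist for the chain [5]. We know of no earlier proof of the two-level description, uniform in the volume, for arbitrary couplings in dimension two or more.

Our starting point is the sequential perturbation identity of Hazan and Jaakkola [14], which Liu and Yin [18] turned into a concave program. We combine it with the contraction argument for completely accretive operators [2]. The new steps are an explicit approximate solution built from the zones and the estimate of its residual.

### 1.4. SMF Segmentation Approach

> Compute the ROF solution $\phi$ of the log-likelihood ratios and find its connected flat zones. Label each zone $C$ as foreground, independently of the others, with probability $\sigma(|C|\phi_C)$, where $\sigma(x)=1/(1+e^{-x})$.

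The ROF solution and its zones can be computed exactly by parametric maximum flow [16]. Each sample then costs linear time.

### 1.5. Structure of the Article

Section 2 defines the model and states the main theorems. Section 3 connects the posterior to a stochastic ROF problem and derives a comparison principle. Section 4 draws consequences, and Section 5 gives examples that show what cannot be improved. Section 6 concludes. The residual estimates that complete the proofs are in the appendix.

## 2. Staircase Mean Fields (SMF)

This section specifies the posterior (Section 2.1), its approximations (Section 2.2) and the error bounds (Section 2.3).

### 2.1. Probability Model

Let $G=(V,\mathcal E)$ be a finite graph with $n$ pixels, $m$ edges and weights $\lambda_e>0$. Let $\delta_i$ be the unit vector at pixel $i$. Orient each edge $e=ij$ arbitrarily, and put

$$v_e=\delta_i-\delta_j,\qquad J(u)=\sum_e\lambda_e|\langle u,v_e\rangle| .$$

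For a binary labeling $z$, the value $J(z)$ is its weighted boundary length. The usual isotropic discretization of length also has this form, because for binary values

$$\sqrt{|z_0-z_1|^2+|z_0-z_2|^2}=\tfrac1{\sqrt2}\big(|z_0-z_1|+|z_0-z_2|\big)+\big(1-\tfrac1{\sqrt2}\big)|z_1-z_2|.$$

Given log-likelihood ratios $\psi\in\mathbb R^V$ and an area penalty, or *level*, $\nu\in\mathbb R$, the posterior is

$$P_\nu(z)=\mathcal Z_\nu^{-1}\exp\big(\langle\psi-\nu,z\rangle-J(z)\big),\qquad z\in\{0,1\}^V. \tag{2.1}$$

The posterior of [22] is the case $\nu=0$.

### 2.2. Mean-Field Approximation on Flat Zones

Let $\phi$ minimize $\frac12\|u-\psi\|_2^2+J(u)$. It is characterized by $\psi-\phi\in\partial J(\phi)$, where

$$\partial J(u)=\Big\{\sum_e p_ev_e:\ |p_e|\le\lambda_e,\ \ p_e=\lambda_e\operatorname{sign}\langle u,v_e\rangle\text{ if }\langle u,v_e\rangle\ne0\Big\}. \tag{2.2}$$

We have $J(z)\ge\langle\psi-\phi,z\rangle$ for all $z$, with equality for $\hat z^\nu=\mathbf 1[\phi>\nu]$. Hence $\hat z^\nu$ is a mode of $P_\nu$, and the largest exponent in (2.1) is $\sum_i(\phi_i-\nu)_+$.

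The AMF distribution $Q_\nu$ has independent labels with probabilities $\sigma(\phi_i-\nu)$.

A *zone* is a connected component of the graph obtained by keeping only the edges $ij$ with $\phi_i=\phi_j$. We write $C(i)$ for the zone of $i$, $\phi_C$ for the value on $C$, and $N$ for the number of zones. Under the **SMF distribution** $Q^*_\nu$, labels are constant on zones, different zones are independent, and

$$Q_\nu^*(z=1\text{ on }C)=\sigma\big(|C|(\phi_C-\nu)\big). \tag{2.3}$$

### 2.3. Approximation Theorems

Let $W(P,Q)$ be the minimum of $\mathbb E\|Z-Z'\|_1$ over couplings of $Z\sim P$ and $Z'\sim Q$. This distance bounds the sum of the errors in the marginals. It also bounds the error in the mean of every statistic that is 1-Lipschitz for the Hamming distance.

Our data model is

$$\psi=\bar\psi+sg, \tag{2.4}$$

where $\bar\psi\in\mathbb R^V$ is arbitrary and $g$ is a standard Gaussian vector. For two Gaussian intensity classes whose common variance is that of the image noise, $s$ is the contrast-to-noise ratio. Large $s$ corresponds to low temperature. The weights $\lambda_e$ may be comparable to $s$ or much larger.

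**Theorem 2.1.** *For every graph, all weights, every $\bar\psi$ and every $s>0$,*

$$\mathbb E\int_{\mathbb R}W(P_\nu,Q_\nu^*)\,d\nu\le\frac{52\,m}{s}.$$

On a grid with weights and $\bar\psi$ of order $s$, the same integral for AMF is of order $n$ (Section 5.1).

A single level may be a point of phase transition, so a bound at a fixed level needs a hypothesis. Call $\nu$ *$M$-regular* if

$$\mathbb E\,\#\{i:|\phi_i-\nu|\le x\}\le Mnx/s\qquad\text{for all }x>0. \tag{2.5}$$

By the Hardy–Littlewood maximal inequality, the levels that are not $M$-regular have Lebesgue measure at most $6s/M$. For large $M$ this is a small part of any window on the scale of the noise.

**Theorem 2.2.** *Let $M\ge1$ and $s\ge2$. Suppose that all degrees are at most $M$ and all weights are at least $s/M$. At every $M$-regular level,*

$$\mathbb E\,W(P_\nu,Q_\nu^*)\le c_M\,n\Big(\frac{\ln s}{s}\Big)^{3/2},$$

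*where $c_M$ depends only on $M$.*

In the setting of Section 5.1, the error of AMF at such a level is at least of order $n/s$.

## 3. Connections to ROF and AMF

We first represent all the posteriors $P_\nu$ by one stochastic ROF problem (Section 3.1) and prove a comparison principle for it (Section 3.2). We then apply the principle to AMF (Section 3.3) and to SMF (Section 3.4).

### 3.1. The Posterior as a Causal ROF Solution

Fix $\psi$ and enumerate the pixels as $1,\dots,n$. Let $\xi_1,\dots,\xi_n$ be independent logistic variables, with distribution function $\sigma$. They are symmetric, with $\mathbb E|\xi_i|=2\ln2$ and $\mathbb E\xi_i^2=\pi^2/3$. We write $\mathbb E_\xi$ for expectation at fixed $\psi$. A random vector $u$ is *causal* if each $u_i$ is a square-integrable function of $\xi_1,\dots,\xi_i$.

Let $\ell_i^\nu(z_{<i})$ be the log-odds of $z_i$ under $P_\nu$, given the earlier labels. The recursion

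$$Z_i^\nu=\mathbf 1\big[\xi_i+\ell_i^\nu(Z^\nu_{<i})>0\big]$$

produces a sample from $P_\nu$.

By the FKG inequality [9], $\ell_i^\nu$ is nondecreasing in $z_{<i}$ and nonincreasing in $\nu$. It is continuous in $\nu$, and it differs from $\psi_i-\nu$ by at most $\sum_{e\ni i}\lambda_e$. By induction on $i$, the map $\nu\mapsto Z_i^\nu$ is nonincreasing and right-continuous. There is therefore a causal vector $U$ with

$$Z^\nu=\mathbf 1[U>\nu]\sim P_\nu\qquad\text{for every }\nu. \tag{3.1}$$

The first part of the next proposition is the binary case of [14, Theorem 1]. The second is a version of the relaxation in [18] that treats all levels at once.

**Proposition 3.1.** *Every causal binary vector $X$ satisfies*

$$\mathbb E_\xi\big[\langle\psi-\nu+\xi,X\rangle-J(X)\big]\le\ln\mathcal Z_\nu, \tag{3.2}$$

*with equality for $X=Z^\nu$. Moreover, $U$ minimizes $\mathbb E_\xi[\frac12\|u-\psi-\xi\|_2^2+J(u)]$ among causal vectors $u$.*

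*Proof.* Let $F_i(z_{\le i})$ be the logarithm of the sum of the unnormalized weights in (2.1), with the first $i$ labels fixed. Since $\mathbb E(\xi_i+\ell)_+=\ln(1+e^\ell)$,

$$\mathbb E_\xi\max_{b\in\{0,1\}}\big(F_i(z_{<i},b)+b\xi_i\big)=F_{i-1}(z_{<i}).$$

Thus $F_i(X_{\le i})+\sum_{j\le i}\xi_jX_j$ is a supermartingale. It is a martingale for $Z^\nu$, which always chooses the maximizing $b$. This proves (3.2).

For the second claim, use the layer-cake identity

$$\tfrac12\|u\|_2^2-\langle\psi+\xi,u\rangle+J(u)=\int\Big(J(\mathbf 1[u>\nu])-\big\langle\psi-\nu+\xi,\ \mathbf 1[u>\nu]-\mathbf 1[0>\nu]\big\rangle\Big)d\nu .$$

By (3.2), $U$ minimizes the expectation of the integrand at every level. ∎

### 3.2. Comparison Principle

Let $u$ be causal and let $q$ be a random vector with $q\in\partial J(u)$. The vector $q$ need not be causal. Define the *residual*

$$\eta_i=\mathbb E_\xi\big[(\psi+\xi-u-q)_i\mid\xi_1,\dots,\xi_i\big].$$

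**Lemma 3.2.** *For every convex $f:\mathbb R\to\mathbb R$,*

$$\sum_i\mathbb E_\xi f(U_i-u_i)\le\sum_i\mathbb E_\xi f(\eta_i). \tag{3.3}$$

*With $X=\mathbf 1[u>0]$, we also have*

$$\sum_i\mathbb E_\xi|u_i||Z_i^0-X_i|\le\sum_i\mathbb E_\xi(2|\eta_i|-|u_i|)_+ . \tag{3.4}$$

*Proof.* Let $\beta$ be nondecreasing and Lipschitz, and put $b_i=\beta(U_i-u_i)$. Take $\epsilon>0$ with $\epsilon\operatorname{Lip}(\beta)\le1$. On each edge, $\langle\epsilon b,v_e\rangle=\alpha_e\langle U-u,v_e\rangle$ for some $\alpha_e\in[0,1]$. Convexity of the absolute value gives

$$J(U-\epsilon b)-J(U)\le J(u)-J(u+\epsilon b)\le-\epsilon\langle q,b\rangle .$$

Compare $U$ with the causal vector $U-\epsilon b$ in Proposition 3.1 and let $\epsilon\to0$. This yields $\mathbb E_\xi\langle b,U-\psi-\xi+q\rangle\le0$. Since $b$ is causal,

$$\mathbb E_\xi\langle b,U-u-\eta\rangle\le0. \tag{3.5}$$

If $f'$ is Lipschitz, take $\beta=f'$. Then $f(\eta_i)\ge f(U_i-u_i)-b_i(U_i-u_i-\eta_i)$, which proves (3.3). Mollification extends it to Lipschitz convex functions, and monotone convergence extends it to all convex functions.

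For (3.4), note that $q\in\partial J(X)$ by (2.2). Together with (3.2), this gives $\mathbb E_\xi\langle u+\eta,Z^0-X\rangle\ge0$. Since $u_i(Z_i^0-X_i)=-|u_i||Z_i^0-X_i|$, we obtain

$$\sum_i\mathbb E_\xi(|u_i|-|\eta_i|)\,|Z_i^0-X_i|\le0 .$$

Now write $|u_i|=2(|u_i|-|\eta_i|)+(2|\eta_i|-|u_i|)$. ∎

### 3.3. Connection to AMF

AMF is known to be conservative in the sense of probability ratios [6, 22]. The comparison principle gives a corresponding statement about its actual errors.

**Theorem 3.3.** *For every $\psi$, all weights and every convex $f$,*

$$\sum_i\mathbb E_\xi f(U_i-\phi_i)\le n\,\mathbb Ef(\xi_1).$$

*In particular, for every confidence threshold $x\ge0$,*

$$\sum_i\int_{|\phi_i-\nu|\ge x}P_\nu(z_i\ne\hat z_i^\nu)\,d\nu\ \le\ \sum_i\int_{|\phi_i-\nu|\ge x}Q_\nu(z_i\ne\hat z_i^\nu)\,d\nu .$$

*Proof.* Take $u=\phi$ and $q=\psi-\phi$ in Lemma 3.2, so that $\eta=\xi$. The second claim is the case $f(t)=(|t|-x)_+$. ∎

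Both inequalities are equalities on a graph without edges.

### 3.4. Connection to SMF

Fix a rooted spanning tree for every connected subset of $V$. Given $\psi$, let $T$ be the forest formed by the trees of the zones. Enumerate the pixels so that parents precede children, and define $U$ with this enumeration. Let $\xi_C$ be the logistic variable at the root of $C$, and set

$$U_i^*=\phi_i+\frac{\xi_{C(i)}}{|C(i)|}.$$

Then $\mathbf 1[U^*>\nu]$ has law $Q_\nu^*$. By (3.1),

$$\int W(P_\nu,Q^*_\nu)\,d\nu\le\mathbb E_\xi\|U-U^*\|_1 .$$

Theorem 2.1 therefore follows from

$$\mathbb E\|U-U^*\|_1\le52\,m/s, \tag{3.6}$$

which is proved in Appendix A.3.

The idea is to let every non-root pixel pass its logistic noise to its parent through the dual variable $q$. The parent comes earlier, so this noise vanishes from its conditional expectation. Only the noise of the root remains, and the whole zone shares it.

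## 4. Additional Properties of SMF

We now compute the errors of pixelwise approximations (Section 4.1) and the partition function (Section 4.2). Section 4.3 treats strong regularization at a fixed noise level.

### 4.1. Errors of Pixelwise Approximations

**Corollary 4.1.** *Let $D=\int W(P_\nu,Q^*_\nu)\,d\nu$, so that $\mathbb ED\le52m/s$, and let $p_i(\nu)=P_\nu(z_i=1)$.*

a) *The integrated marginal error of AMF satisfies*
$$\Big|\sum_i\int|p_i(\nu)-\sigma(\phi_i-\nu)|\,d\nu-2\ln2\,(n-N)\Big|\le D .$$

b) *The integrated posterior error of the MAP labeling satisfies*
$$\Big|\sum_i\int|p_i(\nu)-\hat z_i^\nu|\,d\nu-2\ln2\,N\Big|\le D .$$

c) *Every measurable family $Q'_\nu$ of pixelwise product distributions satisfies*
$$\int W(P_\nu,Q'_\nu)\,d\nu\ge\tfrac{4\ln2}9\,\#\{C:|C|\ge2\}-D .$$

*Proof.* Replacing $P_\nu$ by $Q_\nu^*$ changes each quantity by at most $D$. Parts a) and b) then follow from

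$$\int|\sigma(kx)-\sigma(x)|\,dx=2\ln2\Big(1-\frac1k\Big),\qquad\int|\sigma(kx)-\mathbf 1[x>0]|\,dx=\frac{2\ln2}k .$$

For c), take two pixels of a zone whose less likely label has probability $p$. Suppose that a product law $q$ is at total variation distance $d$ from their SMF law. Then $q_{00},q_{11}\ge p-d$ and $q_{00}q_{11}=q_{01}q_{10}\le d^2/4$. Hence $d\ge2p/3$. A zone of size $k\ge2$ contains at least $k/3$ disjoint pairs, and $\int p\,d\nu=2\ln2/k$. ∎

The number $N$ is the standard unbiased estimate of the degrees of freedom of TV denoising [27]. Part b) says that this frequentist quantity also measures the total Bayesian uncertainty of the segmentation.

### 4.2. Entropy and Partition Function

Write $H$ for Shannon entropy.

**Corollary 4.2.** *There is an absolute constant $c$ such that, for $s\ge2$, both*

$$\mathbb E\int|H(P_\nu)-H(Q_\nu^*)|\,d\nu\qquad\text{and}\qquad\mathbb E\int\Big|\ln\mathcal Z_\nu-\sum_C\ln\big(1+e^{|C|(\phi_C-\nu)}\big)\Big|\,d\nu$$

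*are at most $c(n+m)(\ln s)/s$.*

*Proof.* Equality in (3.2) gives $H(P_\nu)=\mathbb E_\xi\langle\xi,\mathbf 1[U>\nu]\rangle$. The same formula holds for $Q_\nu^*$ and $U^*$: each root contributes the entropy of its zone, and the other pixels contribute zero. The first expression is thus at most

$$\mathbb E\sum_i|\xi_i||U_i-U_i^*|\le L\,\mathbb E\|U-U^*\|_1+\big(n\,\mathbb E[\xi_1^2;|\xi_1|>L]\big)^{1/2}\big(\mathbb E\|U-U^*\|_2^2\big)^{1/2}$$

for every $L>0$. Theorem 3.3 gives $\mathbb E\|U-U^*\|_2^2\le4\pi^2n/3$. Take $L=4\ln s$ and use (3.6).

For any function $h$ on a finite set, the derivative of $\tau\ln\sum e^{h/\tau}$ in $\tau$ is the entropy of the law proportional to $e^{h/\tau}$. Apply this to the exponent in (2.1), and to $\sum_C|C|(\phi_C-\nu)z_C$ on labelings of the zones. These two functions have the same maximum, so the two expressions agree as $\tau\to0$.

Dividing $\psi$, the weights and $\nu$ by $\tau$ divides $\phi$ by $\tau$ and preserves the zones. The first bound, applied with noise $s/\tau$, shows that the expected entropy difference, integrated over $\nu$, is at most $c(n+m)\tau^2\ln(s/\tau)/s$. Integration over $0<\tau\le1$ proves the second bound. ∎

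AMF estimates $\ln\mathcal Z_\nu$ by $\sum_i\ln(1+e^{\phi_i-\nu})$. Up to the error in Corollary 4.2, its integrated excess is therefore

$$\frac{\pi^2}6\Big(n-\sum_C\frac1{|C|}\Big).$$

The same scaling applies to the random field Ising model with standard Gaussian fields, arbitrary ferromagnetic couplings, uniform field $-\nu$ and temperature $\tau\le1/2$. Its entropy $H_{\tau,\nu}$ satisfies

$$\mathbb E\int H_{\tau,\nu}\,d\nu=\frac{\pi^2}3\,\tau\ \mathbb E\sum_C\frac1{|C|}+O\Big((n+m)\tau^2\ln\frac1\tau\Big).$$

The sum runs over the zero-temperature avalanches. This is the linear law predicted by the two-level picture, with a remainder that is uniform in the couplings.

### 4.3. Strong Regularization

AMF becomes more ambiguous as the prior gets stronger [22], and its predicted number of errors integrates to $2\ln2\cdot n$ for all weights. The true posterior instead concentrates near its mode, on average over the level.

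**Proposition 4.3.** *Let $G$ be connected with degrees at most $M$. Suppose that $\mathbb E\|\psi\|_2^2\le Mn$ and that $\lambda_e\ge\lambda\ge1$ for all $e$. Then*

$$\mathbb E\int W(P_\nu,\hat z^\nu)\,d\nu\le c_M\big(n\lambda^{-1/3}+\sqrt n\big).$$

*The same bound holds with $Q_\nu^*$ in place of the point mass at $\hat z^\nu$, with an additional factor $1+1/s$.*

The proof is in Appendix A.5.

## 5. Examples

Section 5.1 compares SMF with other fast approximations on a grid. Section 5.2 shows that the rate in Theorem 2.1 is optimal. Section 5.3 shows that Theorem 2.2 needs a hypothesis on the level.

### 5.1. Comparison on a Grid

Take a large square grid with $\lambda_e=\alpha s$, $|\bar\psi_i|\le s$ and $|\nu|\le s$. Here $\alpha>0$ is fixed and $s$ is large. For an interior edge $ij$, consider the event that

- the six other neighbors $k$ of $i$ and $j$ have $\psi_k<\nu-(4\alpha+1)s$;
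- $|\psi_i-\psi_j|\le\alpha s$;
- $x=\frac12(\psi_i+\psi_j)-3\alpha s-\nu$ lies in $[1,2]$.

This event has probability at least $c_\alpha/s$. Since $|\phi_k-\psi_k|\le4\alpha s$, the neighbors have $\phi_k<\nu-s$. Minimizing the ROF energy over $u_i,u_j$ with the other values fixed shows that $\{i,j\}$ is a zone with value $\nu+x$.

On this zone SMF predicts $\sigma(2x)$, AMF predicts $\sigma(x)$, and the MAP labeling predicts $1$. Perturb-and-MAP with logistic noise at each pixel [24, 14] thresholds the ROF solution of $\psi+\xi$. By the same calculation, it predicts $\Pr(\xi_1+\xi_2>-2x)+o(1)$ as $s\to\infty$.

Each of the last three limits is an analytic function different from $\sigma(2x)$. Fix $M\ge\max(4,1/\alpha)$. By Theorem 2.2, all three methods have expected total marginal error at least $c_\alpha n/s$ at $M$-regular levels, for large $s$. The error of SMF is $o(n/s)$.

If we allow $x\in[1,s]$, the event has probability bounded below. Hence the leading terms in all parts of Corollary 4.1 have expectation of order $n$.

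### 5.2. Optimality of the Rate

Take one edge of weight $s$, with $\bar\psi=0$. With probability at least $c/s$, we have $0<\psi_1-\psi_2-2s<1$. Then $\phi=(\psi_1-s,\psi_2+s)$ has two zones whose values differ by less than $1$. For $|\nu-\phi_1|\le1$,

$$Q_\nu^*(0,1)\ge\sigma(-1)\sigma(-2),\qquad P_\nu(0,1)\le e^{\psi_2-\psi_1}\le e^{-2s}.$$

For large $s$, a union of $m$ disjoint edges therefore has expected integrated error at least $cm/s$.

### 5.3. An Exceptional Level

Take a path of $k$ pixels with $\bar\psi=b$ and weights $e^k$. As $k\to\infty$, its labels are all equal with probability tending to one. Attach to each of its pixels a leaf with $\bar\psi=s$, by an edge of weight $s$, and let $\nu=0$.

Summing over the label of a leaf $j$, instead of maximizing over it, changes the log-odds of the path by

$$\ln(1+e^{-|\psi_j+s|})-\ln(1+e^{-|\psi_j-s|}).$$

This has negative mean, because $\psi_j-s$ is centered and $\psi_j+s$ is not. By the law of large numbers, we can choose $b$ so that, with probability tending to one, the mode labels the path $1$ while a posterior sample labels it $0$. SMF gives the modal label probability at least $1/2$. Thus $\mathbb EW(P_0,Q_0^*)\ge(\frac14-o(1))n$ for every fixed $s$.

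## 6. Conclusions

The flat zones of one ROF solution are asymptotically the independent variables of the segmentation posterior. Multiplying each ROF value by the size of its zone gives an approximation whose error is uniform in the image and the prior, and whose samples are coherent on zones.

The results control errors per pixel rather than the total variation distance between whole labelings. We have not optimized the constant in Theorem 2.1, which is informative only for large $s$, and we have not tested SMF numerically at moderate contrast. The optimal rate at a fixed regular level remains open, as does an extension to several labels.

## Appendix: Comparison of the SMF and Exact Distributions

### A.1. Stability of Zones

Put $K=\partial J(\phi)$ and $w=\psi-\phi\in K$. In (2.2), only the coefficients of edges inside zones are free. Hence $K-w$ is the direct sum of convex sets $K_C\ni0$, each consisting of zero-sum vectors supported on one zone. Define

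$$\kappa_C=\max\{x\ge0:\ \pm xv_e\in K_C\text{ for every edge }e\text{ inside }C\},$$

$$\gamma_C=\min\{|\phi_i-\phi_j|:\ ij\in\mathcal E,\ i\in C,\ j\notin C\},\qquad\mu_C=\min(\kappa_C,|C|\gamma_C).$$

We set $\kappa_C=\infty$ for a single pixel, and $\gamma_C=\infty$ if $C$ has no neighbor.

Write $y(S)=\sum_{i\in S}y_i$. The max-flow min-cut theorem, in Gale's form [10], says that a zero-sum vector $y$ on $C$ belongs to $K_C$ if and only if

$$y(S)\le\max_{y'\in K_C}y'(S)\qquad\text{for all }S\subset C.$$

Since $C$ is connected, every nonempty proper subset $S$ has a boundary edge inside $C$. The right side is then at least $\kappa_C$. Consequently,

$$x\big(\delta_i-\mathbf 1_C/|C|\big)\in K_C\qquad\text{for }i\in C\text{ and }|x|\le\kappa_C. \tag{A.1}$$

Next consider how $\phi$ depends on $\psi$. The dependence is continuous. If the signs of all differences $\langle\phi,v_e\rangle$ are fixed, summing the optimality condition over a zone gives $\phi_C=\psi(C)/|C|+\text{const}$. There are finitely many sign patterns, so $\phi$ is piecewise affine along every line, with slopes given by zone averages. This has two consequences:

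1. Increasing $\psi_j$ does not decrease $\phi_j-\phi_i$.
2. Adding $tv_e$ to $\psi$ changes each coordinate of $\phi$ by at most $|t|$.

For an edge $e=ij$, write $\psi=\psi^\perp+av_e$ with $\psi^\perp\perp v_e$, and fix $\psi^\perp$. The difference $\phi_i-\phi_j$ is continuous and nondecreasing in $a$. It tends to $\pm\infty$, because $\psi-\phi$ is bounded. Its zero set is therefore a compact interval $I_e$.

**The whole vector $\phi$ is constant for $a\in I_e$.** Indeed, there it minimizes the ROF energy under the constraint $u_i=u_j$, and the constrained minimizer does not depend on $a$. Varying $p_e$ in (2.2) shows that $I_e$ has length at least $2\lambda_e$. Let $d_e$ be the distance from $a$ to the nearer endpoint of $I_e$.

Under (2.4), $a$ is independent of $\psi^\perp$ and Gaussian with variance $s^2/2$. Its density is at most

$$\rho=\frac1{s\sqrt\pi}.$$

The next proof conditions on all directions but one, as in the isolation lemma [21].

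**Lemma A.1.** *If $\mu_C\le x<\infty$, then some edge $e$ with an endpoint in $C$ has $d_e\le x$. Consequently,*

$$\mathbb E\,\#\{C:\mu_C\le x\}\le6\rho mx .$$

*Proof.* For an edge $e$ inside $C$, we have $a+t\in I_e$ exactly when $\phi$ is also the solution for $\psi+tv_e$. This is equivalent to $tv_e\in K_C$. Hence $\kappa_C$ is the minimum of $d_e$ over these edges, which settles the case $\kappa_C\le x$.

Otherwise $t=|C|\gamma_C$ satisfies $t\le x<\kappa_C$. Choose an edge $e=ij$, with $i\in C$, that attains $\gamma_C$. By symmetry, assume that $\phi_j=\phi_i+\gamma_C$.

Let $\phi'=\phi+\gamma_C\mathbf 1_C$. On every edge, the difference of $\phi'$ is zero or has the same sign as that of $\phi$. Thus $K\subset\partial J(\phi')$. By (A.1),

$$\psi+t\delta_i-\phi'=w+t\big(\delta_i-\mathbf 1_C/|C|\big)\in K .$$

So $\phi'$ is the ROF solution for $\psi+t\delta_i$, and $\phi'_i=\phi'_j$. By property 1, the solution for $\psi+t(\delta_i-\delta_j)$ is at least as large at $i$ as at $j$. The segment from $\psi$ to this point therefore starts outside $I_e$ and meets it. Hence $d_e\le t\le x$.

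For the count, the event $\{d_e\le x,\ a\in I_e\}$ has probability at most $2\rho x$, and on it $e$ touches one zone. The event $\{d_e\le x,\ a\notin I_e\}$ also has probability at most $2\rho x$, and on it $e$ touches two zones. ∎

### A.2. An Approximate Causal Solution

Fix $\psi$ and use the forest $T$ of Section 3.4. Let $r_C$ be the root of $C$, and let $j^-$ be the parent of a non-root pixel $j$. Define

$$\bar\xi_C=\xi_C\,\mathbf 1[2|\xi_C|<\mu_C],\qquad u=\phi+\sum_C\bar\xi_C\frac{\mathbf 1_C}{|C|},$$

$$\zeta=\sum_{j\text{ non-root}}\xi_j(\delta_j-\delta_{j^-}),\qquad\chi=\sum_C\bar\xi_C\Big(\delta_{r_C}-\frac{\mathbf 1_C}{|C|}\Big).$$

The vector $u$ is causal. Each zone moves by less than $\gamma_C/2$, so $\partial J(u)=K$. By (A.1), $w+2\chi\in K$.

Let $\operatorname{dist}$ denote $\ell^1$ distance. Choose measurably a point $q\in K$ nearest to $w+\zeta+\chi$. Convexity of the distance to $K$ gives

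$$\|w+\zeta+\chi-q\|_1\le\tfrac12\operatorname{dist}(w+2\zeta,K).$$

Direct substitution gives

$$\psi+\xi-u-(w+\zeta+\chi)=\sum_{j\text{ non-root}}\xi_j\delta_{j^-}+\sum_C(\xi_C-\bar\xi_C)\delta_{r_C}.$$

The first sum does not contribute to the residual $\eta$, because $j^-$ precedes $j$. Put

$$A=\tfrac12\mathbb E_\xi\operatorname{dist}(w+2\zeta,K),\qquad B=\sum_C\mathbb E_\xi|\xi_C-\bar\xi_C| .$$

Then $\mathbb E_\xi\|\eta\|_1\le A+B$ and $\mathbb E_\xi\|u-U^*\|_1=B$. By (3.3) with $f=|\cdot|$,

$$\mathbb E_\xi\|U-U^*\|_1\le A+2B. \tag{A.2}$$

This holds for every $\psi$, and its right side involves only the ROF problem and the logistic variables. It is therefore also an error bound for an individual image.

### A.3. Proof of Theorem 2.1

Let $\xi_0$ be a logistic variable independent of $\psi$. By Lemma A.1,

$$\mathbb EB=\mathbb E\big[|\xi_0|\,\#\{C:\mu_C\le2|\xi_0|\}\big]\le12\rho m\,\mathbb E\xi_0^2=4\pi^2\rho m. \tag{A.3}$$

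To bound $A$, take independent logistic variables $\varepsilon_e$, $e\in\mathcal E$, independent of $\psi$. Given $\psi$, the vector $\zeta$ has the law of $\sum_{e\in T}\varepsilon_ev_e$, by symmetry. As in Lindeberg's method, add the terms $2\varepsilon_ev_e\mathbf 1[e\in T]$ to $w$ one at a time, in a fixed order of $\mathcal E$. The distance to $K$ is initially zero.

At the step for $e$, condition on $\psi^\perp$ and on all the variables $\varepsilon_{e'}$ with $e'\ne e$. The increment vanishes unless $a\in I_e$. On that interval $\phi$, $K$ and $T$ are constant. If $e\notin T$ there, the increment is again zero.

Otherwise freeze $\phi$, $K$ and $T$ at their values on $I_e$. Let $y$ be the sum of the terms already added, and define for all real $a$

$$h(a)=\operatorname{dist}(\psi^\perp-\phi+y+av_e,\ K).$$

This function is convex and 2-Lipschitz. Thus $\mathbb Eh(a+2\varepsilon_e)-h(a)\ge0$ for every $a$, and

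$$\int_{\mathbb R}\big(\mathbb Eh(a+2\varepsilon_e)-h(a)\big)\,da=\tfrac12\mathbb E(2\varepsilon_e)^2\,\big(h'(\infty)-h'(-\infty)\big)\le\frac{8\pi^2}3 .$$

The identity is immediate for $h(a)=(a-t)_+$, and follows in general by integration against $h''(dt)$.

Since the density of $a$ is at most $\rho$, each step increases the expected distance by at most $8\pi^2\rho/3$. Therefore

$$\mathbb EA\le\tfrac{4\pi^2}3\rho m. \tag{A.4}$$

Combining (A.2)–(A.4) gives

$$\mathbb E\|U-U^*\|_1\le\frac{28\pi^2}3\rho m=\frac{28\pi^{3/2}}3\,\frac ms\le\frac{52\,m}s .$$

This proves (3.6) and Theorem 2.1. ∎

The Gaussian assumption entered only through $\rho$. The bound $\frac{28\pi^2}3\rho m$ holds whenever, for each edge, the conditional density of $a$ given $\psi^\perp$ is at most $\rho$.

### A.4. Proof of Theorem 2.2

By shifting $\bar\psi$, assume that $\nu=0$. Constants $c$ depend only on $M$. Since $W\le n$, we may assume that $s$ is large. Put

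$$L=8\ln s,\qquad R=n(\ln s)^{3/2}s^{-2}.$$

Call a zone *active* if $|\phi_C|\le L$. Repeat the construction of Appendix A.2 using only active zones in $u$, $\zeta$ and $\chi$. Let $A'$ and $B'$ be the resulting error terms, with $B'$ summed over active zones. On inactive zones we have $u_i=\phi_i$, $q_i=w_i$ and $\eta_i=\xi_i$.

*Step 1: the residual near level zero.* For $e=ij$ and fixed $\psi^\perp$, let $\bar\phi_e$ be the common value of $\phi_i$ and $\phi_j$ on $I_e$. Let $\rho_e$ be the largest value of the density of $a$ within distance $2L$ of $I_e$. Put

$$\Sigma=\sum_e\mathbb E\big[\rho_e\,\mathbf 1[|\bar\phi_e|\le3L]\big].$$

The set of active zones is constant along $I_e$, and an edge inside an active zone has $|\bar\phi_e|\le L$. The proof of (A.4) therefore gives $\mathbb EA'\le\frac{4\pi^2}3\Sigma$.

If an active zone has $\mu_C\le x\le2L$, the edge supplied by Lemma A.1 has $|\bar\phi_e|\le L+x\le3L$, by property 2. The expected number of such zones is thus at most $6x\Sigma$. Hence

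$$\mathbb EB'\le4\pi^2\Sigma+n\,\mathbb E[|\xi_0|;|\xi_0|>L].$$

We claim that

$$\rho_e\le c\,\frac{\sqrt{\ln s}}s\Pr(a\in I_e\mid\psi^\perp)+s^{-3}. \tag{A.5}$$

Let $d$ be the distance from the mean of $a$ to $I_e$, so that $\rho_e=\rho\exp(-(d-2L)_+^2/s^2)$. If $d\ge2s\sqrt{\ln s}$, this is at most $s^{-3}$.

Otherwise put $l=s/\sqrt{\ln s}$. The length of $I_e$ is at least $2s/M\ge2l$. So $I_e$ contains an interval of length $l$ lying within distance $d+l$ of the mean. Since

$$(d+l)^2-(d-2L)_+^2\le2(d+l)(l+2L)\le cs^2,$$

the density on that interval is at least $\rho_e/c$. This proves (A.5).

When $a\in I_e$, we have $\bar\phi_e=\phi_i$. The degree bound and (2.5) now give

$$\Sigma\le c\,\frac{\sqrt{\ln s}}s\,\mathbb E\,\#\{i:|\phi_i|\le3L\}+ms^{-3}\le cR .$$

It follows that $\mathbb EA'+\mathbb EB'\le cR$.

*Step 2: comparison of the labels.* Let $Z=Z^0$, $X=\mathbf 1[u>0]$ and $Z^*=\mathbf 1[U^*>0]$. By (3.4),

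$$\sum_i\mathbb E|u_i||Z_i-X_i|\le2\,\mathbb E(A'+B')+n\,\mathbb E(2|\xi_0|-L)_+\le cR .$$

The map $t\mapsto|t|\,|Z_i-\mathbf 1[t>0]|$ is 1-Lipschitz. So at active pixels,

$$|U_i^*||Z_i-Z_i^*|\le|u_i||Z_i-X_i|+|U_i^*-u_i| .$$

The last terms have total expectation $\mathbb EB'$. At inactive pixels we have $|u_i|>L\ge1$, and so

$$|Z_i-Z_i^*|\le|u_i||Z_i-X_i|+\mathbf 1[|\xi_{C(i)}|\ge L].$$

With $\epsilon=s^{-1/2}$, these bounds yield

$$\mathbb E\|Z-Z^*\|_1\le\mathbb E\,\#\{i\text{ active}:|U_i^*|\le\epsilon\}+cR/\epsilon. \tag{A.6}$$

For every $k\ge1$, the density of $\xi_0/k$ at $t$ is at most $ke^{-k|t|}\le1/|t|$. Therefore

$$\Pr(|U_i^*|\le\epsilon\mid\psi)\le\min(1,4\epsilon/|\phi_i|).$$

Split the range $|\phi_i|\le L$ into $[0,\epsilon]$ and $O(\ln s)$ dyadic intervals. By (2.5), each contributes at most $cn\epsilon/s$ to the first term in (A.6). Both terms in (A.6) are thus at most $cn(\ln s/s)^{3/2}$. ∎

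### A.5. Proof of Proposition 4.3

Enumerate the pixels along a spanning tree of $G$, with parents first, and let $\Delta_j=U_j-U_{j^-}$. Comparing $U$ with $0$ in Proposition 3.1 gives $\mathbb E\|U\|_2^2+\mathbb EJ(U)\le cn$. Hence

$$\sum_{j>1}\mathbb E|\Delta_j|\le cn/\lambda,\qquad\sum_{j>1}\mathbb E\Delta_j^2\le cn .$$

Use (3.5) with $u=\phi$, $q=\psi-\phi$ and $\beta(t)=t$. Since $\xi_j$ is independent of $U_{j^-}$ and $\phi_j$,

$$\mathbb E\|U-\phi\|_2^2\le\mathbb E\,\xi_1(U_1-\phi_1)+\sum_{j>1}\mathbb E\,\xi_j\Delta_j .$$

The first term is at most $\frac12\mathbb E\|U-\phi\|_2^2+c$. Put $k=\lambda^{1/3}$. By $|\xi_j|\le k+|\xi_j|^3/k^2$ and Cauchy–Schwarz, the sum is at most $cn/k^2$. Thus

$$\mathbb E\int W(P_\nu,\hat z^\nu)\,d\nu=\mathbb E\|U-\phi\|_1\le c(n/k+\sqrt n).$$

Since $\int W(Q_\nu^*,\hat z^\nu)\,d\nu=2\ln2\,N$, it remains to count the zones. At most $n/k$ zones have more than $k$ pixels. By Lemma A.1, the expected number with $\mu_C\le1/k$ is at most $6\rho m/k$. Every other zone is either all of $V$ or has a boundary edge with a jump larger than $k^{-2}$. There are at most $1+2k^2J(\phi)/\lambda$ of these. Finally $J(\phi)\le\frac12\|\psi\|_2^2$, so

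$$\mathbb EN\le1+c(1+1/s)\,n/k .\qquad∎$$

## References

[1] L. Balents and P. Le Doussal, *Thermal fluctuations in pinned elastic systems: field theory of rare events and droplets*, arXiv:cond-mat/0408048. See also [8].

[2] P. Bénilan and M. G. Crandall, *Completely accretive operators*, in Semigroup Theory and Evolution Equations, Dekker, 1991.

[3] A. Chambolle, *Total variation minimization and a class of binary MRF models*, EMMCVPR, 2005.

[4] T. F. Chan and L. A. Vese, *Active contours without edges*, IEEE Trans. Image Process. 10 (2001).

[5] O. Collin, G. Giacomin and Y. Hu, *The random field Ising chain domain-wall structure in the large interaction limit*, preprint, 2024.

[6] J. Djolonga and A. Krause, *Scalable variational inference in log-supermodular models*, ICML, 2015; arXiv:1502.06531.

[7] A. El Alaoui, R. Eldan, R. Gheissari and A. Piana, *Fast relaxation of the random field Ising dynamics*, arXiv:2311.06171.

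[8] D. S. Fisher and D. A. Huse, *Equilibrium behavior of the spin-glass ordered phase*, Phys. Rev. B 38 (1988).

[9] C. M. Fortuin, P. W. Kasteleyn and J. Ginibre, *Correlation inequalities on some partially ordered sets*, Comm. Math. Phys. 22 (1971).

[10] D. Gale, *A theorem on flows in networks*, Pacific J. Math. 7 (1957).

[11] L. A. Goldberg and M. Jerrum, *The complexity of ferromagnetic Ising with local fields*, Combin. Probab. Comput. 16 (2007).

[12] D. M. Greig, B. T. Porteous and A. H. Seheult, *Exact maximum a posteriori estimation for binary images*, J. Roy. Statist. Soc. B 51 (1989).

[13] Y. Han, *Glauber dynamics for random field Ising models on bounded degree graphs and MLSI*, arXiv:2605.02002.

[14] T. Hazan and T. Jaakkola, *On the partition function and random maximum a-posteriori perturbations*, ICML, 2012; arXiv:1206.6410.

[15] T. Helmuth, W. Perkins and S. Petti, *Approximation algorithms for the random field Ising model*, SIAM J. Discrete Math. 37 (2023).

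[16] D. S. Hochbaum, *An efficient algorithm for image segmentation, Markov random fields and related problems*, J. ACM 48 (2001).

[17] P. Kohli and P. H. S. Torr, *Measuring uncertainty in graph cut solutions*, Comput. Vis. Image Underst. 112 (2008).

[18] J. Liu and Y. Yin, *Approximating #BIS in $\exp(\tilde O(n^{1/3}))$ time*, arXiv:2611.06657.

[19] C. Monthus and T. Garel, *Random field Ising model: statistical properties of low-energy excitations and of equilibrium avalanches*, arXiv:1106.1742.

[20] C. Monthus and P. Le Doussal, *Low-temperature properties of some disordered systems from the statistical properties of nearly degenerate two-level excitations*, arXiv:cond-mat/0407289.

[21] K. Mulmuley, U. V. Vazirani and V. V. Vazirani, *Matching is as easy as matrix inversion*, Combinatorica 7 (1987).

[22] M. Niethammer, K. M. Pohl, F. Janoos and W. M. Wells III, *Active mean fields for probabilistic image segmentation: connections with Chan–Vese and Rudin–Osher–Fatemi models*, SIAM J. Imaging Sci. 10 (2017); arXiv:1501.05680.

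[23] M. Nikolova, *Local strong homogeneity of a regularized estimator*, SIAM J. Appl. Math. 61 (2000).

[24] G. Papandreou and A. L. Yuille, *Perturb-and-MAP random fields*, ICCV, 2011.

[25] L. I. Rudin, S. Osher and E. Fatemi, *Nonlinear total variation based noise removal algorithms*, Phys. D 60 (1992).

[26] T. Shpakova and F. Bach, *Parameter learning for log-supermodular distributions*, NIPS, 2016; arXiv:1608.05258.

[27] R. J. Tibshirani and J. Taylor, *The solution path of the generalized lasso*, Ann. Statist. 39 (2011).

[28] Y. Wu and J. Machta, *Ground states and thermal states of the random field Ising model*, arXiv:cond-mat/0501619.
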